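# Safe Approximation of Robust Gas Transport by Two Scenarios, with a Nearly Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In robust gas transport, pressure bounds must hold for all demands and pressure loss coefficients from given intervals. On meshed networks, finding the worst case is a non-convex problem. We show that this problem can be avoided, and we nearly determine the conservatism that this costs.

We consider stationary networks with valves and additive compressors in which a root node balances the demands. A control is robust feasible whenever it meets tightened pressure bounds in two explicit scenarios with nominal coefficients. If demands, coefficients and root pressure are all uncertain, this test accepts every control that withstands an uncertainty radius larger by a factor $O((k+1)\sqrt{\log(mW)})$. Here, $m$ is the number of pipes, $W$ is the largest ratio of two coefficients, and $k$ is the number of compressors on cycles. For $k=0$ and a fixed root pressure, a variant reaches feasibility tolerance $\epsilon$ with a factor logarithmic in $1/\epsilon$.

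Conversely, no polynomial-time test achieves a factor $o(\sqrt{\log m/\log\log m})$ unless P = NP, even for networks of pipes with polynomially bounded data. Unless NP = coNP, neither does any efficiently constructible mixed-integer linear formulation.

**Keywords** Robust optimization · Safe approximation · Gas transport problem · Electrical networks · Hardness of approximation

**Mathematics Subject Classification** 90C17 · 90C35 · 90C11 · 90C60

## 1 Introduction

The controls of a gas network must be chosen before the demands $d$ and the pressure loss coefficients $\lambda$ are known. This leads to the robust problem

$$
\min_{x\in X}\ C(x)\quad\text{s.t.}\quad \underline\pi\le\pi(x;d,\lambda)\le\overline\pi\quad\forall (d,\lambda)\in\mathcal U, \tag{1}
$$

where $x$ collects discrete and continuous decisions, and the squared pressures $\pi$ solve a system of nonlinear equations. Checking a single control already requires the global solution of a non-convex adversarial problem.

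Kuchlbauer, Liers and Stingl [10] solve (1) up to a tolerance by outer approximation, provided that no compressor lies on a cycle. Their method calls an oracle that solves the adversarial problem to any requested precision. These calls are mixed-integer programs. They dominate the running time and limit the uncertainty set that is treated on the largest instance. Earlier approaches use polynomial optimization [2] or a decomposition with piecewise linear relaxations [1].

In convex robust optimization, an intractable constraint is commonly replaced by a *safe approximation*, that is, a tractable sufficient condition. It has *tightness factor* $K$ if it accepts every solution that withstands $K$ times the given uncertainty. The matrix cube theorem of Ben-Tal and Nemirovski [3] is a well-known example. We ask whether (1) has a safe approximation with a small tightness factor on networks of arbitrary topology.

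If only the demands are uncertain, monotonicity gives an exact answer: Vuffray, Misra and Chertkov [16] show that two extreme scenarios suffice. Pressures are not monotone in $\lambda$, however. To our knowledge, no tightness bound was known for uncertain coefficients on general meshed networks.

Hardness results exist for related problems. They concern bookings in gas networks [15], linear circuits with interval conductances [9], and the radii of nonsingularity and stability of interval matrices [5, 13]. None of them determines the attainable tightness factor for (1).

**Our Contribution** We show that uncertainty in the coefficients can be exchanged for a little more uncertainty in the demands and a pressure margin. Throughout, compressors are additive and a root node balances the demands.

1. We replace (1) by a deterministic problem with two scenarios, all of whose solutions are exactly robust feasible (Theorem 3.1). Valves and compressors may lie on cycles. When the root pressure is uncertain as well, the tightness factor is $O((k+1)\sqrt{\log(mW)})$ (Corollary 3.1).
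2. For $k=0$, a fixed root pressure and arbitrary pressure bounds, two scenarios guarantee feasibility up to $\epsilon$, with a factor logarithmic in $1/\epsilon$ (Theorem 3.2). This is the setting of [10], with the demands balanced at the root.
3. It is NP-hard to achieve a factor $o(\sqrt{\log m/\log\log m})$, already for networks of pipes with polynomially bounded data (Theorem 5.1). The same construction shows that the oracle required in [10] solves an NP-hard problem.

For polynomially bounded $W$ and bounded $k$, the best factor attainable in polynomial time is therefore $\sqrt{\log m}$ up to $O(\sqrt{\log\log m})$, unless P = NP.

The upper bounds rest on two inequalities for linear resistor networks. Their proofs use weighted energy estimates and logarithmic test functions, as in elliptic regularity theory [12]. They are close in spirit to the localization of electrical flows, due to Schild, Rao and Srivastava [14] and sharpened in [8], which bounds a spectral norm. We need bounds at individual nodes. A related phenomenon, the nearly logarithmic effect of bounded changes of conductances on mixing times, was found by Ding and Peres [6].

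**Structure** Section 2 fixes the model. Section 3 states the safe approximations, and Sect. 4 proves their correctness. Section 5 contains the hardness result.

## 2 The Robust Gas Transport Problem

A network is a directed multigraph with node set $\mathcal V$ and root $r$. Its arcs are $m\ge1$ pipes, compressors and valves. Paths and cycles are undirected, and $k$ denotes the number of compressors that lie on a cycle.

A control $x$ from an arbitrary set $X$ specifies the open valves and a boost $x_a$ for every compressor $a$. Closed valves are deleted. We call compressors and open valves *links*, and we set $x_a=0$ for open valves and bypassed compressors.

**Assumption 2.1** For every $x\in X$, the network of pipes and links is connected, and each of its cycles contains a pipe.

For an arc $a=(u,v)$ and a function $f$ on the nodes, let $\Delta_af=f_u-f_v$. Given $\pi_r$, the flows $q$ and the squared pressures $\pi$, also called potentials, satisfy

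$$
\Delta_a\pi=\lambda_aq_a|q_a|\ \text{ on pipes},\qquad \Delta_a\pi=-x_a\ \text{ on links},
$$

and the net outflow at every node $u\ne r$ equals $d_u$. Thus, positive demands are injections, and the root absorbs the imbalance. Demand vectors and pressure bounds are indexed by $\mathcal V\setminus\{r\}$.

The potentials minimize

$$
\sum_{a\text{ pipe}}\tfrac23\lambda_a^{-1/2}|\Delta_a\pi|^{3/2}-\sum_{u\neq r}d_u\pi_u \tag{2}
$$

subject to the link equations and the value of $\pi_r$. This function is strictly convex and coercive. Hence, $\pi(x;d,\lambda)$ is unique and continuous in $(d,\lambda)$. We recall its monotonicity from [16].

**Lemma 2.1** *If $d\le d'$, then $\pi(x;d,\lambda)\le\pi(x;d',\lambda)$.*

*Proof* Denote the two states by $\pi$ and $\pi'$. Suppose that $\pi-\pi'$ has a positive maximum, and let $S$ be the set where it is attained. Then $r\notin S$, and no link leaves $S$. At least one pipe leaves $S$, and each such pipe carries strictly more flow out of $S$ under $\pi$ than under $\pi'$. This contradicts $d\le d'$. □

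Fix nominal data $d^0$ and $\lambda^0>0$. For radii $s,t\ge0$, we define

$$
d^\pm_u(s)=d^0_u\,e^{\pm s\,\mathrm{sign}(d^0_u)},\qquad
\mathcal U(s,t)=\{(d,\lambda): d^-(s)\le d\le d^+(s),\ e^{-t}\lambda^0\le\lambda\le e^t\lambda^0\}.
$$

The relative intervals used in [10] have this form, with their geometric midpoints as nominal values. There, the root's demand is confined to an interval as well. This only shrinks the set, and it changes nothing if the root is the only entry. Our safety statements therefore cover the sets in [10], whereas our tightness statements refer to $\mathcal U$.

The boost of a compressor that lies on no cycle does not affect the flows. It only shifts the potentials behind that compressor. We write $y(d,\lambda)$ for $\pi-\pi_r$ after all these boosts have been set to zero. Then $\pi-y$ is independent of $(d,\lambda)$.

Let $\bar x$ bound the sum of $|x_a|$ over such compressors along any path from $r$, for all $x\in X$. We fix a pressure scale $P>0$ with

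$$
P\ \ge\ \bar x+\max_{v\ne r}\max\{|\overline\pi_v-\pi_r|,|\underline\pi_v-\pi_r|\}.
$$

If $\pi$ satisfies its bounds with a margin $\mu\ge0$, then $\|y\|_\infty\le P-\mu$.

We call a control *$t$-robust* if the bounds hold for all $(d,\lambda)\in\mathcal U(t,t)$ and all shifts of $\pi_r$ by at most $tP$. A family of conditions $(\mathrm C_t)_{0<t\le1}$ is a *safe approximation with tightness factor $K$* if

$$
x\text{ is }Kt\text{-robust}\ \Longrightarrow\ x\text{ satisfies }\mathrm C_t\ \Longrightarrow\ x\text{ is }t\text{-robust}.
$$

## 3 A Safe Approximation with Two Scenarios

The pipe data enter our approximation through the quantities

$$
\Lambda=\Big(\sum_a(\lambda^0_a)^{1/2}\Big)\Big(\sum_a(\lambda^0_a)^{-1/2}\Big),\qquad \theta_0=\tfrac14\sqrt{\ln(23\Lambda)}.
$$

We have $1\le\Lambda\le m^2\sqrt W$, where $W=\max_a\lambda_a^0/\min_a\lambda_a^0$.

**Theorem 3.1** *Let $s\ge0$, $0<t\le1$ and $\mu=(8k+3)\theta_0tP$. If a control $x$ satisfies*

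$$
\pi\big(x;d^+(s+\theta_0t),\lambda^0\big)\le\overline\pi-\mu,\qquad
\pi\big(x;d^-(s+\theta_0t),\lambda^0\big)\ge\underline\pi+\mu, \tag{3}
$$

*then $\underline\pi\le\pi(x;d,\lambda)\le\overline\pi$ for all $(d,\lambda)\in\mathcal U(s,t)$.*

For example, let $k=0$ and $\Lambda\le10^6$, so that $\theta_0<1.03$. Coefficient intervals of the form $[\lambda,1.05\lambda]$ are then covered by a further 2.6% of demand deviation and a margin of $0.076P$.

**Corollary 3.1** *Let $K=1+(8k+3)\theta_0$. Let $\mathrm C_t$ be condition (3) with $s=t$ and with $\mu$ replaced by $KtP$. Then $(\mathrm C_t)$ is a safe approximation with tightness factor $K$. In particular, the minimum cost under $\mathrm C_t$ lies between the minimum costs of $t$-robust and of $Kt$-robust controls.*

*Proof* Safety follows from Theorem 3.1, applied to the bounds tightened by $tP$. Conversely, both scenarios lie in $\mathcal U(Kt,Kt)$. A $Kt$-robust control satisfies the bounds in these scenarios even after a shift by $\pm KtP$. □

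The resulting problem is a deterministic mixed-integer nonlinear problem with two copies of the network equations. The discrete decisions may still make it hard, but it contains no adversarial problem.

For a given control, checking $\mathrm C_t$ amounts to minimizing (2) twice. As (2) is strongly convex on bounded sets, the ellipsoid method [7] computes the potentials in time polynomial in the input length and the number of digits. Doubling $K$ leaves enough slack to absorb rounding errors. If $k=0$ and the valves are fixed, the potentials are affine in the boosts, and $\mathrm C_t$ is a system of linear inequalities.

**Remark 3.1** Without compressors, the uncertainty in the root pressure can often be dropped. Suppose that $\underline\pi_v\le\pi_r-\omega P$ and $\overline\pi_v\ge\pi_r+\omega P$ for all $v\neq r$ and some $\omega>0$. Multiplying $d$ by $e^\gamma$ multiplies $y$ by $e^{2\gamma}$, and $1-e^{-2\gamma}\ge\gamma$ for $0\le\gamma\le1/2$. Hence, feasibility on $\mathcal U(s+\theta_0t+\gamma,0)$ implies (3) whenever $\gamma=3\theta_0t/\omega\le1/2$. For such $t$, the tightness factor with a fixed root pressure is at most $1+\theta_0+3\theta_0/\omega$.

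If we accept a feasibility tolerance, as in [10], then no margin is needed, whatever the bounds are.

**Theorem 3.2** *Let $k=0$, $0\le s,t\le1/2$, $M=\|d^0\|_1^2\|\lambda^0\|_1$, $0<\epsilon\le M$ and $\theta=\ln(3M/\epsilon)$. For all $x\in X$ and $(d,\lambda)\in\mathcal U(s,t)$, we have*

$$
\pi\big(x;d^-(s+\theta t),\lambda^0\big)-\epsilon\ \le\ \pi(x;d,\lambda)\ \le\ \pi\big(x;d^+(s+\theta t),\lambda^0\big)+\epsilon .
$$

Thus, a control that is feasible in these two scenarios violates no bound by more than $\epsilon$ on $\mathcal U(s,t)$. Every control that is feasible on $\mathcal U(s+\theta t,0)$ passes this test.

## 4 Exchanging Coefficients for Demands

We fix a control and set the boosts of the compressors that lie on no cycle to zero. We contract these compressors and the open valves, adding up the demands of merged nodes. Pipes that become loops carry no flow and are deleted. This does not change $y$, and at most $k$ links remain. Sums over $a$ range over the pipes.

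### 4.1 Two Inequalities for Resistor Networks

Give each pipe a conductance $c_a>0$. Let $(\mathcal Lf)_u$ be the net outflow at $u$ of the pipe flow $c_a\Delta_af$, so that

$$
\sum_ac_a\Delta_af\,\Delta_af'=\sum_uf'_u(\mathcal Lf)_u .
$$

We call $f$ *admissible* if $f_r=0$ and $f$ agrees at the two ends of every link. A node is *free* if it is neither the root nor an end of a link. The Green's function $g^v$ of a node $v$ is the admissible function with

$$
\sum_ac_a\Delta_ag^v\,\Delta_af=f_v\quad\text{for all admissible }f. \tag{4}
$$

It is the voltage of a unit current from $v$ to $r$ when the links are short-circuited. Hence, $g^u_v=g^v_u$ and $0\le g^v\le g^v_v\le\sum_a1/c_a$; see [11]. We will bound

$$
A(y,g)=\sum_ac_a|\Delta_ay|\,|\Delta_ag| .
$$

**Lemma 4.1** *Let $g=g^v$, $\tau>0$, and let $y$ be any function with $y_r=0$ and $\|y\|_\infty\le P$. Then*

$$
A(y,g)^2\le(2k+1)\ln\Big(1+\frac{g_v}\tau\Big)\Big(P\sum_{u\text{ free}}g_u|(\mathcal Ly)_u|+2kP^2+\tau\sum_ac_a(\Delta_ay)^2\Big).
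$$

*Proof* Let $S$ consist of $0$ and the values of $g$ at the links, and let $H=\mathrm{dist}(\cdot,S)$. We subdivide the pipes so that $H$ is affine between the two values of $g$ on each pipe. A piece of relative length $\alpha$ receives the conductance $c_a/\alpha$, and $y$ and $g$ are interpolated linearly. This preserves (4) and both sides of the claimed inequality.

Let $h=H\circ g$, and let $\bar h_a$ be the mean of $h$ over the ends of $a$. Then $|\Delta_ah|=|\Delta_ag|$ and $0\le h\le g$, and $h$ vanishes at all nodes that are not free. By the Cauchy–Schwarz inequality, $A(y,g)^2\le I_1I_2$ with

$$
I_1=\sum_a\frac{c_a(\Delta_ag)^2}{\bar h_a+\tau},\qquad I_2=\sum_ac_a(\bar h_a+\tau)(\Delta_ay)^2 .
$$

Consider a level $z\in(0,g_v)$ that is not a value of $g$. Testing (4) with the indicator of $\{g>z\}$ gives

$$
\sum_{a\text{ crosses level }z}c_a|\Delta_ag|=1. \tag{5}
$$

By Jensen's inequality, $|\Delta_ag|/(\bar h_a+\tau)$ is at most the integral of $1/(H+\tau)$ over the range of $g$ on $a$. With (5), we obtain

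$$
I_1\le\int_0^{g_v}\frac{dz}{H(z)+\tau}\le(2k+1)\ln(1+g_v/\tau).
$$

For $I_2$, we use the identity $\bar h_a(\Delta_ay)^2=\Delta_ay\,\Delta_a(hy)-\frac12\Delta_ah\,\Delta_a(y^2)$. It yields

$$
\sum_ac_a\bar h_a(\Delta_ay)^2=\sum_uh_uy_u(\mathcal Ly)_u-\frac12\sum_uy_u^2(\mathcal Lh)_u .
$$

The first sum is at most $P\sum_{u\text{ free}}g_u|(\mathcal Ly)_u|$. It remains to show that the negative parts of $(\mathcal Lh)_u$, $u\ne r$, add up to at most $4k$. For $k=0$, we have $h=g$, and they all vanish. So let $k\ge1$.

If $h_u>0$, then $u$ is free. Let $z_0\in S$ be nearest to $g_u$. No pipe crosses $z_0$ strictly. With the sign of $g_u-z_0$, we therefore have $h\le\pm(g-z_0)$ at all neighbors of $u$, with equality at $u$. Thus, $(\mathcal Lh)_u\ge\pm(\mathcal Lg)_u$. The right-hand side is $0$ for $u\ne v$ and at least $-1$ for $u=v$.

If $h_u=0$, then $-(\mathcal Lh)_u=\sum_{a\ni u}c_a|\Delta_ag|$. We apply (5) just above and below the points of $S$, which gives at most $2k+1$ levels in $(0,g_v)$. Hence, these nodes contribute at most $2k+1$. The total is at most $2k+2\le4k$. □

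**Lemma 4.2** *If there are no links, then for all nodes $u,v$,*

$$
A(g^u,g^v)\le g^v_u\Big(1+\ln\frac{\sqrt{g^u_u\,g^v_v}}{g^v_u}\Big),
$$

*where the right-hand side is read as $0$ if $g^v_u=0$.*

*Proof* We may assume $u,v\neq r$. For $\eta>0$, let $f=g^u+\eta$, $g=g^v+\eta$ and $\psi=\ln(f/g)$, so that $\psi_r=0$. On a pipe $a=(i,j)$, put $Y_a=f_ig_j$ and $Z_a=f_jg_i$. The flow $c_a(Y_a-Z_a)$ has net outflow $g_i(\mathcal Lf)_i-f_i(\mathcal Lg)_i$ at node $i$. Since $\Delta_a\psi=\ln(Y_a/Z_a)$, we get

$$
I:=\sum_ac_a(Y_a-Z_a)\ln\frac{Y_a}{Z_a}=g_u\psi_u-f_v\psi_v=(g^v_u+\eta)\ln\frac{(g^u_u+\eta)(g^v_v+\eta)}{(g^v_u+\eta)^2}.
$$

We now use the elementary inequality $(Y-Z)\ln(Y/Z)\ge4(\sqrt Y-\sqrt Z)^2$ and the identity

$$
(\sqrt{Y_a}-\sqrt{Z_a})^2+\Delta_af\,\Delta_ag=\big(\sqrt{f_ig_i}-\sqrt{f_jg_j}\big)^2\ge0 .
$$

They show that the negative parts of $c_a\Delta_af\,\Delta_ag$ add up to at most $I/4$. By (4), the signed sum is $g^v_u$. Thus, $A(g^u,g^v)\le g^v_u+I/2$, and we let $\eta\to0$. □

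### 4.2 Paths of Scenarios

We next let the coefficients move while the injections decrease and the withdrawals increase.

**Lemma 4.3** *Let $\theta,t\ge0$. Let $(d(\sigma),\lambda(\sigma))$, $0\le\sigma\le\sigma^*$, be a continuously differentiable path with*

$$
\dot d\le-\theta t|d|,\qquad|\dot\lambda|\le t\lambda
$$

*componentwise. Denote its states by $y(\sigma)$, and let $v$ be a node.*

1. *If $\theta=\theta_0$, and if $\|y\|_\infty\le P$ and $e^{-1}\lambda^0\le\lambda\le e\lambda^0$ along the path, then $y_v(\sigma^*)\le y_v(0)+(8k+3)\theta_0tP\sigma^*$.*
2. *If $k=0$, then $y_v(\sigma^*)\le y_v(0)+te^{-2\theta}\int_0^{\sigma^*}\|d\|_1^2\|\lambda\|_1\,d\sigma$.*

*Proof* The hypothesis on $\dot d$ is preserved when nodes are merged, so we work in the contracted network.

To handle pipes without flow, we replace $q|q|$ by $q|q|+\delta q$ with $\delta>0$. By the implicit function theorem, the state is then continuously differentiable in $\sigma$. It converges to the original state as $\delta\to0$, uniformly in $\sigma$. Indeed, the corresponding energies are strictly convex, uniformly coercive and jointly continuous in all arguments. Below, $o(1)$ denotes terms that vanish uniformly in this limit.

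At a fixed $\sigma$, we choose the conductances $c_a=1/(\lambda_a(2|q_a|+\delta))$ and let $g=g^v$. Both $g$ and $\sum_a1/c_a$ stay bounded as $\delta\to0$. Differentiating the pipe equation gives

$$
\dot q_a=c_a\Delta_a\dot y-c_a(\dot\lambda_a/\lambda_a)\Delta_ay .
$$

Flow conservation gives $\sum_a\dot q_a\Delta_ag=\sum_ug_u\dot d_u$. As $\dot y$ is admissible, (4) yields

$$
\dot y_v=\sum_ug_u\dot d_u+\sum_ac_a\frac{\dot\lambda_a}{\lambda_a}\Delta_ay\,\Delta_ag\ \le\ t\big(A(y,g)-\theta B\big),\qquad B:=\sum_{u\ne r}g_u|d_u|. \tag{6}
$$

The homogeneity of the pressure loss law makes $y$ itself a voltage of this linear network. More precisely, $|c_a\Delta_ay-q_a/2|\le\delta/4$, so that

$$
(\mathcal Ly)_u=d_u/2+o(1)\quad\text{at all free nodes}. \tag{7}
$$

*Part 1.* We have $|q_a|\le(2P/\lambda_a)^{1/2}+o(1)$. Therefore,

$$
g_v\le2\sqrt{2P}\sum_a\lambda_a^{1/2}+o(1),\qquad\sum_ac_a(\Delta_ay)^2\le P\sqrt{2P}\sum_a\lambda_a^{-1/2}+o(1).
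$$

The product of the two left-hand sides is at most $4e\Lambda P^2+o(1)$. If $g_v=0$, then $A(y,g)=0$. Otherwise, we apply Lemma 4.1 with $\tau=g_v/(8e\Lambda)$. Using (7) and $\ln(1+8e\Lambda)\le16\theta_0^2$, we find

$$
A(y,g)^2\le8(2k+1)\theta_0^2P\big(B+(4k+1)P\big)+o(1).
$$

By the inequality of arithmetic and geometric means,

$$
A(y,g)\le\theta_0\big(B+(4k+1)P\big)+2(2k+1)\theta_0P+o(1)=\theta_0B+(8k+3)\theta_0P+o(1).
$$

We insert this into (6), integrate, and let $\delta\to0$.

*Part 2.* Without links, the flow crosses every level set of $y$ in only one direction. Hence, $|q_a|\le\|d\|_1$, and $\bar g:=\sum_a1/c_a\le2\|d\|_1\|\lambda\|_1+o(1)$.

For $z>0$, we have $z(1+\ln(\bar g/z))\le2\theta z+\bar ge^{-2\theta}$. Lemma 4.2 thus gives $A(g^u,g)\le2\theta g_u+\bar ge^{-2\theta}$. Since $y=\sum_{u\ne r}(\mathcal Ly)_u\,g^u$, it follows from (7) that

$$
A(y,g)\le\theta B+e^{-2\theta}\|d\|_1^2\|\lambda\|_1+o(1).
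$$

We conclude as in Part 1. □

Reversing the signs of all demands and boosts reverses the sign of $y$. Hence, every upper bound derived from Lemma 4.3 has a corresponding lower bound.

*Proof of Theorem 3.1* Let $y^\pm$ be the states in the two scenarios of (3). By Lemma 2.1, $y^-\le y^+$. Both states therefore satisfy all bounds with margin $\mu$, and $\|y^\pm\|_\infty\le P-\mu$.

For $\sigma\in[0,1]$, let $\mathcal U_\sigma=\mathcal U(s+(1-\sigma)\theta_0t,\sigma t)$. Let $\sigma^*\in[0,1]$ be the largest number such that $\|y\|_\infty\le P$ on $\mathcal U_\sigma$ for all $\sigma\le\sigma^*$. By Lemma 2.1, we have $\|y\|_\infty\le P-\mu$ on $\mathcal U_0$. By continuity, $\sigma^*$ exists and is positive.

For $(d,\lambda)\in\mathcal U_{\sigma^*}$, consider the path

$$
d(\sigma)=d^+\big(s+(1-\sigma)\theta_0t\big),\qquad\lambda_a(\sigma)=\lambda_a^0(\lambda_a/\lambda_a^0)^{\sigma/\sigma^*},\qquad0\le\sigma\le\sigma^*. \tag{8}
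$$

At time $\sigma$, it lies in $\mathcal U_\sigma$, so that Part 1 of Lemma 4.3 applies. Together with Lemma 2.1 and the sign symmetry, we obtain

$$
y^--\sigma^*\mu\le y(d,\lambda)\le y^++\sigma^*\mu\qquad\text{on }\mathcal U_{\sigma^*}. \tag{9}
$$

If $\sigma^*<1$, then (9) gives $\|y\|_\infty\le P-(1-\sigma^*)\mu<P$ on $\mathcal U_{\sigma^*}$. By uniform continuity, this contradicts the maximality of $\sigma^*$. Hence, $\sigma^*=1$, and the claim follows from (3) and (9). □

*Proof of Theorem 3.2* We use the path (8) with $\theta$ in place of $\theta_0$ and with $\sigma^*=1$. Along this path, $\|d\|_1^2\|\lambda\|_1\le e^{2s+2\theta t+t}M$. The error term in Part 2 of Lemma 4.3 is thus at most $\frac12e^{3/2-\theta}M\le\epsilon$. Lemma 2.1 and the sign symmetry complete the proof. □

## 5 A Lower Bound on the Tightness Factor

**Theorem 5.1** *There are constants $\gamma,C>0$ such that the following promise problem is NP-hard. The input is a network of $m$ pipes without compressors or valves, with $\pi_r=3$, bounds $[1,5]$ and $P=2$. All $\lambda_a^0$ and $|d_u^0|$ are rational and lie in $[m^{-C},m^C]$. We are also given radii $0<t_0<t_1\le1$ with*

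$$
t_1/t_0\ge\gamma\sqrt{\ln m/\ln\ln m}.
$$

*The task is to distinguish between two cases:*

1. *Some scenario in $\mathcal U(0,t_0)$ violates a pressure bound by at least $t_1$.*
2. *The network is $t_1$-robust.*

**Corollary 5.1** *Consider a safe approximation whose tightness factor on these networks is $o(\sqrt{\log m/\log\log m})$. If it can be checked in polynomial time, then P = NP. If it can be written in polynomial time as the feasibility of a mixed-integer linear system, then NP = coNP. Moreover, it is NP-hard to compute the worst-case violation on $\mathcal U(t_0,t_0)$ up to an additive error $t_1/3$.*

*Proof* For large $m$, the condition $\mathrm C_{t_0}$ fails in the first case and holds in the second. Mixed-integer linear feasibility is in NP. The worst-case violation is at least $t_1$ in the first case and zero in the second. □

These statements also hold with a fixed root pressure and with an interval for the root's demand, since the first case perturbs only $\lambda$.

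The network that we construct carries out $L^2$ steps of a discrete heat equation on a path of length $L$. Perturbing a pipe of this path moves its two ends in opposite directions, and these effects cancel up to $O(t)$. Small nonlinear gadgets rectify them, which adds a term of order $t/L$ in every step. The size of this term encodes a cut in a given graph.

We reduce from the following consequence of [4]. There are rational constants $0<c_0<c_1\le1$ for which it is NP-hard to decide whether a graph $(N,E)$ of maximum degree three has a cut with at least $c_1|E|$ edges, or only cuts with at most $c_0|E|$ edges. We assume that $n=|N|$ is large and that no vertex is isolated.

We fix an even integer $L=\Theta(\sqrt{\log n/\log\log n})$ and set

$$
T=L^2,\quad D=L^{-6},\quad t_0=L^{-15},\quad\alpha=\frac{t_0}{4L},\quad\zeta=\frac{c_1-c_0}8,\quad\beta=1-\zeta,\quad\alpha'=\frac\alpha{1+2\beta}.
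$$

Constants hidden by $O(\cdot)$ do not depend on $n$, $L$ or the scenario.

### 5.1 Two Auxiliary Estimates

We extend vectors $z\in\mathbb R^{L-1}$ by $z(0)=z(L)=0$. Let

$$
\nabla z(i)=z(i+1)-z(i),\qquad \operatorname{div}\xi(i)=\xi(i)-\xi(i-1),\qquad Q=-\operatorname{div}\nabla .
$$

The matrix $R=(I+Q)^{-1}$ is symmetric and nonnegative, and its row sums are at most one. Let $\nu_0$ be the unit vector at $L/2$, and let $\nu_j=R^j\nu_0$.

**Lemma 5.1** *We have $\sum_{j\ge1}\|\nabla\nu_j\|_1\le L/2$ and $S:=\sum_{j=0}^{T-1}\|\nu_j\|_1\ge L^2/9$.*

*Proof* Each $\nu_j$ is nonnegative and symmetric about $L/2$. We show by induction that it is nondecreasing on $[0,L/2]$. For $\nu=\nu_{j+1}$, we have $\nabla\nu(0)\ge0$, $\nabla\nu(L/2)=-\nabla\nu(L/2-1)$, and

$$
3\nabla\nu(i)-\nabla\nu(i-1)-\nabla\nu(i+1)=\nabla\nu_j(i)\ge0\qquad(1\le i<L/2).
$$

At a negative minimum of $\nabla\nu$ over $\{0,\dots,L/2-1\}$, the left-hand side would be negative. This completes the induction, and so $\|\nabla\nu_j\|_1=2\nu_j(L/2)$.

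Now, $\sum_{j\ge1}R^j=Q^{-1}$ and $(Q^{-1}\nu_0)(i)=\frac12\min\{i,L-i\}$. This gives the first claim, as well as $\sum_{j\ge1}\|\nu_j\|_1=L^2/8$.

Let $b=\|\nu_{T-1}\|_1$. As $(Q^{-1}\mathbf 1)(i)=i(L-i)/2\le L^2/8$, we have $\sum_{j\ge T}\|\nu_j\|_1\le bL^2/8$. Thus, $S\ge(1-b)L^2/8$. Since $\|\nu_j\|_1$ is nonincreasing, we also have $S\ge bL^2$. The two bounds together give $S\ge L^2/9$. □

Let $\rho(z)=\mathrm{sign}(z)\sqrt{|z|}$. Substitution shows that the solution of $\rho(f-z/2)+\rho(f+z/2)=1$ is

$$
f(z)=\begin{cases}(1+z^2)/4,&|z|\le1,\\ \frac12\sqrt{2|z|-1},&|z|\ge1.\end{cases} \tag{10}
$$

In particular, $0\le f(z)\le(1+|z|)/2$. We define the even function $\Psi(z)=f(z)-4\beta f(z/2)$, the constant $\Phi^*=\Psi(0)+\zeta c_1/4-\zeta^2/2$, and

$$
\Phi(a)=\frac1{|E|}\sum_{ww'\in E}\Psi(a_w-a_{w'})\qquad(a\in\mathbb R^N).
$$

**Lemma 5.2** *If $a$ is the indicator of one side of a cut with at least $c_1|E|$ edges, then $\Phi(\pm a)\ge\Phi^*+\zeta^2/2$. If all cuts have at most $c_0|E|$ edges, then $\Phi(a)\le\Phi^*-\zeta^2/2$ for all $a\in\mathbb R^N$.*

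*Proof* On $[0,1]$, we have $\Psi(z)-\Psi(0)=\zeta z^2/4$. This proves the first claim. For the second, we show

$$
4\big(\Psi(z)-\Psi(0)\big)\le\zeta\operatorname{dist}(z,2\mathbb Z)+4\zeta^2. \tag{11}
$$

This is clear on $[0,1]$. For $z=1+\sigma\in[1,2]$, we have $f(z)\le z/2$. The left-hand side is therefore at most

$$
\zeta(1+\sigma)^2-\sigma^2\le\zeta(1-\sigma)+4\zeta\sigma-\sigma^2\le\zeta(1-\sigma)+4\zeta^2 .
$$

At $z=2$, it is at most $4\zeta-1<0$. For $z>2$, we have $\Psi'(z)=\frac1{2\sqrt{2z-1}}-\frac\beta{\sqrt{z-1}}<0$. This proves (11).

Color each vertex $w$ by the parity of $\lfloor a_w+U\rfloor$, where $U$ is uniform on $[0,1]$. An edge $ww'$ is cut with probability $\operatorname{dist}(a_w-a_{w'},2\mathbb Z)$. The average of these distances is thus at most $c_0$. By (11), $\Phi(a)\le\Psi(0)+\zeta c_0/4+\zeta^2=\Phi^*-\zeta^2/2$. □

### 5.2 The Network

The nodes are arranged in layers, with the root in layer $0$. The table lists the *unscaled* data. The indices range over $1\le j\le T$, $1\le i\le L-1$, $w\in N$ and $ww'\in E$.

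| Layer | Node | Demand | Pipes and their coefficients |
|---|---|---|---|
| $1$ | $v_{\rm top}$ | $n$ | to $r$: $n^{-2}$ |
| $1$ | $C_{0,i}$ | $n$ | to $r$: $(i/L+D)n^{-2}$ |
| $3j-1$ | $Z_{j,i,w}$ | $-L^{-5}$ | to $C_{j-1,i}$: $L^4$ |
| $3j$ | $G^+_{j,i,ww'}$ | $1$ | to $Z_{j,i,w}$ and to $Z_{j,i,w'}$: $\alpha$ |
| $3j$ | $G^-_{j,i,ww'}$ | $-1$ | to $Z_{j,i,w}$ and to $Z_{j,i,w'}$: $2\alpha$ |
| $3j+1$ | $C_{j,i}$ | $(1+2\beta)\lvert E\rvert$ | to each $G^+_{j,i,ww'}$: $D$; to each $G^-_{j,i,ww'}$: $D/(2\beta)^2$ |
| $3T+2$ | $v_{\rm out}$ | $1$ | to $C_{T,L/2}$: $3/2-D-\alpha'S\Phi^*$ |

In addition, for all $j$ and $w$, there is a path

$$
r,\ Z_{j,1,w},\ \dots,\ Z_{j,L-1,w},\ v_{\rm top}
$$

of $L$ *path pipes* with coefficient $1/L$. We number them $0,\dots,L-1$, starting at $r$. The coefficient at $v_{\rm out}$ lies in $[1,2]$, because $S\le T$.

The layer of a pipe is the larger of the layers of its ends. Let $\kappa=L^{-28}$. We obtain the actual nominal data by multiplying the demands in layer $l$ by $\kappa^l$ and the coefficients in layer $l$ by $\kappa^{-2l}$.

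The network has $m=\Theta(nL^3)$ pipes, and $\kappa^{-2(3T+2)}=\exp(O(L^2\log L))=n^{O(1)}$. Hence, the data are polynomially bounded and computable in polynomial time. Furthermore, $L=\Theta(\sqrt{\log m/\log\log m})$.

The scaling ensures that later layers hardly affect earlier ones. To make this precise, we describe scenarios by their unscaled data $(d,\lambda)$. For $u\ne r$, we define

$$
F_u(y)=\sum_{a=uv}\rho\big((y_u-y_v)/\lambda_a\big),
$$

where the sum runs over the pipes from $u$ to the same or a lower layer.

Let $\gamma_u$ be the sum of the unscaled values $(\lambda_a^0)^{-1/2}$ over the pipes from $u$ to strictly lower layers. The corresponding sum over the pipes to higher layers is at most $12L^{10}\gamma_u$. This can be read off from the table. The extreme case is a node $Z_{j,i,w}$, for which $\gamma_u\ge L^{-2}$ and the latter sum is at most $6\alpha^{-1/2}=12L^8$.

**Lemma 5.3** *Consider a scenario in $\mathcal U(1,1)$ with state $y$. Let $\tilde y_r=0$ and $\|\tilde y\|_\infty\le3$. Suppose that $|F_u(\tilde y)-d_u|\le\eta\gamma_u$ for all $u\ne r$, where $\eta\le L^{-3}$. Then $\|y-\tilde y\|_\infty=O(L^2\eta+L^{-16})$.*

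*Proof* Let $\delta=9(\eta+60L^{-18})$, and let $y'_u=\tilde y_u+l\delta$ for $u$ in layer $l$. For large $L$, all differences of $y'$ and of $\tilde y$ lie in $[-7,7]$. On this interval, $\rho$ has slope at least $1/(2\sqrt7)$. Moreover, $\lambda_a^{-1/2}$ is within a factor $\sqrt e$ of its nominal value.

In the actual network, the net outflow of $y'$ at a node $u$ in layer $l$, divided by $\kappa^l$, is therefore at least

$$
F_u(\tilde y)+\frac{\delta\gamma_u}{2\sqrt{7e}}-\kappa\sqrt{7e}\cdot12L^{10}\gamma_u\ \ge\ d_u .
$$

Lemma 2.1 gives $y\le y'$. The lower bound follows in the same way with $-\delta$. □

### 5.3 The Potential at the Output

Given a scenario, let $\xi_{j,w}(i)=\ln(\lambda_a/\lambda^0_a)$, where $a$ is pipe number $i$ on the path of $(j,w)$. We set

$$
a_{j,w}=-\tfrac1LR\operatorname{div}\xi_{j,w},\qquad\Phi_j(i)=\Phi\big((a_{j,w}(i)/\alpha)_{w\in N}\big).
$$

**Lemma 5.4** *Let $t_0\le t\le L^{-14}$. For every scenario in $\mathcal U(t,t)$, we have*

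$$
y(v_{\rm out})=2+\alpha'\sum_{j=1}^T\big\langle\nu_{T-j},\Phi_j-\Phi^*\mathbf 1\big\rangle+O(t), \tag{12}
$$

*and $|y_u|\le3/2$ at all other nodes. Moreover, $y(v_{\rm out})\ge1$.*

*Proof* We construct an approximate state $\tilde y$, bound its residuals, and then evaluate it at the output.

*The approximate state.* In layer $1$, we set $\tilde y_u=\lambda_ad_u^2$, where $a$ is the pipe to the root. We write these values as

$$
\tilde y(v_{\rm top})=1+b,\qquad\tilde y(C_{0,i})=(1+b)i/L+D+p_0(i),
$$

where $b$ and $p_0$ are $O(t)$.

Let $\bar a_j$ and $\bar\xi_j$ be the averages of $a_{j,w}$ and $\xi_{j,w}$ over $w$, weighted by the degrees in $(N,E)$. We define recursively

$$
z_{j,w}=Rp_{j-1}+a_{j,w},\qquad p_j=Rp_{j-1}+\bar a_j+\alpha'\Phi_j .
$$

With $\Delta=a_{j,w}(i)-a_{j,w'}(i)$ for the edge $ww'$, we set

$$
\begin{aligned}
\tilde y(Z_{j,i,w})&=(1+b)i/L+z_{j,w}(i),\\
\tilde y(G^+_{j,i,ww'})&=\tfrac12\big(\tilde y(Z_{j,i,w})+\tilde y(Z_{j,i,w'})\big)+\alpha f(\Delta/\alpha),\\
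\tilde y(G^-_{j,i,ww'})&=\tfrac12\big(\tilde y(Z_{j,i,w})+\tilde y(Z_{j,i,w'})\big)-2\alpha f\big(\Delta/(2\alpha)\big),\\
\tilde y(C_{j,i})&=(1+b)i/L+D+p_j(i).
\end{aligned}
$$

Finally, $\tilde y(v_{\rm out})=\tilde y(C_{T,L/2})+\lambda_ad_{v_{\rm out}}^2$, where $a$ is the pipe at $v_{\rm out}$.

We have $\|a_{j,w}\|_\infty\le2t/L$ and $\alpha\le t/L$. Hence, the terms involving $f$ are $O(t/L)$, and so is $\alpha'\Phi_j$. It follows that $\|p_j\|_\infty\le\|p_{j-1}\|_\infty+O(t/L)$. Thus, all $p_j$ and $z_{j,w}$ are $O(tL)$.

*The residuals.* In layer $1$ and at $v_{\rm out}$, the residual $F_u(\tilde y)-d_u$ vanishes.

Let $u=Z_{j,i,w}$, and abbreviate $z=z_{j,w}$, $\xi=\xi_{j,w}$ and $p=p_{j-1}$. The flow toward $r$ on path pipe number $i$ is

$$
\big(e^{-\xi(i)}(1+b+L\nabla z(i))\big)^{1/2}=1+\tfrac12\big(b-\xi(i)+L\nabla z(i)\big)+O(t^2L^4).
$$

The flow from $C_{j-1,i}$ to $u$ is

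$$
L^{-5}\big(1+L^6(p(i)-z(i))\big)^{1/2}(1+O(t))=L^{-5}+\tfrac L2\big(p(i)-z(i)\big)+O(t^2L^9+tL^{-5}).
$$

As $d_u=-L^{-5}(1+O(t))$, we obtain

$$
F_u(\tilde y)-d_u=\tfrac L2\Big((I+Q)z-p+\tfrac1L\operatorname{div}\xi\Big)(i)+O(t^2L^9+tL^{-5}).
$$

The bracket vanishes by the definition of $z$. Since $\gamma_u\ge L^{-2}$ and $t\le L^{-14}$, the residual is $O(tL^{-3})\gamma_u$.

Let $u$ be a node $G^\pm$. By (10), the residual vanishes if the demand and the two lower pipes of $u$ have their nominal data. The demand and the two flows are $O(\sqrt{t/\alpha})$, and the scenario changes each of them by a factor $1+O(t)$. As $\gamma_u\ge\alpha^{-1/2}$, the residual is $O(t^{3/2})\gamma_u=O(tL^{-3})\gamma_u$.

Let $u=C_{j,i}$. The potential difference on a pipe $a$ from $u$ to the previous layer is $D+\delta_a$ with $\delta_a=O(tL)$. We give this pipe the weight $\omega_a=1$ if it leads to a node $G^+$, and $\omega_a=2\beta$ otherwise. The definitions of $\Psi$ and $p_j$ give $\sum_a\omega_a\delta_a=0$. Therefore,

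$$
F_u(\tilde y)=\sum_a\omega_a(1+\delta_a/D)^{1/2}(1+O(t))=(1+2\beta)|E|\,\big(1+O(t+t^2L^{14})\big).
$$

Since $\gamma_u=(1+2\beta)|E|L^3$, the residual is again $O(tL^{-3})\gamma_u$.

Lemma 5.3 now yields $\|y-\tilde y\|_\infty=O(t)$. As $L$ grows, $\tilde y(v_{\rm out})$ tends to $2$, and the distance of all other values from $[0,1]$ tends to $0$. This proves all claims except (12).

*The output.* Unrolling the recursion and using the symmetry of $R$, we get

$$
p_T(L/2)=\langle\nu_T,p_0\rangle-\frac1L\sum_{j=1}^T\langle\nu_{T-j+1},\operatorname{div}\bar\xi_j\rangle+\alpha'\sum_{j=1}^T\langle\nu_{T-j},\Phi_j\rangle .
$$

The first term is $O(t)$. By summation by parts and Lemma 5.1, the second has absolute value at most $\frac tL\sum_{j\ge1}\|\nabla\nu_j\|_1\le t/2$. Finally,

$$
\tilde y(v_{\rm out})=2-\alpha'S\Phi^*+p_T(L/2)+O(t),
$$

which gives (12). □

*Proof of Theorem 5.1* By Lemma 5.1, $\alpha'S\ge t_0L/108$. Let $t_1=\gamma'Lt_0$ with a sufficiently small rational constant $\gamma'>0$. For large $n$, we have $t_0<t_1\le L^{-14}$. In terms of $y$, the pressure bounds read $|y_u|\le2$.

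Suppose first that $N_1\subseteq N$ is one side of a cut with at least $c_1|E|$ edges. Let $\chi(i)=(-1)^i\alpha$ for $1\le i\le L-1$. For all $j$ and all $w\in N_1$, we choose

$$
\xi_{j,w}(i)=L\Big(\nabla\chi(i)-\sum_{l=1}^i\chi(l)\Big),\qquad0\le i\le L-1,
$$

and we keep all other data nominal. As $|\xi_{j,w}|\le3L\alpha\le t_0$, this scenario lies in $\mathcal U(0,t_0)$.

We have $\operatorname{div}\xi_{j,w}=-L(I+Q)\chi$. Hence, $a_{j,w}=\chi$ for $w\in N_1$, and $a_{j,w}=0$ otherwise. Lemma 5.2 gives $\Phi_j(i)\ge\Phi^*+\zeta^2/2$ for all $i$ and $j$. By (12),

$$
y(v_{\rm out})\ge2+\zeta^2t_0L/216-O(t_0)\ge2+t_1 .
$$

Suppose now that all cuts have at most $c_0|E|$ edges. Then Lemma 5.2 gives $\Phi_j(i)\le\Phi^*-\zeta^2/2$ in every scenario. On $\mathcal U(t_1,t_1)$, we thus have

$$
y(v_{\rm out})\le2-\zeta^2t_0L/216+O(t_1)\le2-2t_1 .
$$

With the remaining bounds of Lemma 5.4, it follows that $\|y\|_\infty\le2-t_1P$. So the network is $t_1$-robust. As $t_1/t_0=\gamma'L=\Theta(\sqrt{\log m/\log\log m})$, the theorem follows. □

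**Remark 5.1** For tests that use only the nominal coefficients, the lower bound needs no complexity assumption. Apply the construction to a bipartite graph. Then the first case of Theorem 5.1 holds. On $\mathcal U(t_1,0)$, however, $\Phi_j(i)=\Psi(0)\le\Phi^*-\zeta^2/2$, so all bounds hold there with margin $t_1P$. Hence, $\theta_0$ in Theorem 3.1 cannot be replaced by $o(\sqrt{\log m/\log\log m})$.

## 6 Conclusion

For stationary networks with additive compressors and a balancing root, uncertain pressure loss coefficients can be covered by two demand scenarios and a margin. This removes the adversarial problem from robust gas transport on arbitrary meshed networks. With polynomially bounded coefficient ratios and a bounded number of compressors on cycles, the tightness factor is $O(\sqrt{\log m})$. Unless P = NP, no polynomial-time method improves on it by more than $O(\sqrt{\log\log m})$.

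Several questions remain. We do not know whether the gap of $\sqrt{\log\log m}$ can be closed, or whether the linear dependence on $k$ is necessary. The hard instances have small radii, many entries and nodes of large degree, so better factors may be possible on planar or single-entry networks. Finally, our results are worst-case bounds, and the conservatism of the two scenarios on real networks remains to be measured.
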